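# Quantile effects and transformations under dependent censoring: An approach based on directions that move only the censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a survival time $T$, a censoring time $C$ and a $d$-dimensional covariate $X$. The two times are linked by a smooth copula that is unknown, nonparametric and constant in $X$, and the law of $C$ given $X$ is not modelled. Suppose that some direction in the covariate space moves the law of $C$ but not that of $T$. We show that the gradient of the conditional quantile of $T$ passing through any given time is then identified, by an explicit formula. The direction may come from a continuous instrument with arbitrarily small support. It need not be known if $T$ depends on at most $d-2$ unknown indices and an observable rank condition holds. For two treatment groups, we show that the map between their quantiles is identified if and only if an observable overlap condition holds. The formula also identifies $\Lambda$ in the model $\Lambda(T)=m(X)+\varepsilon$, with $m$ and the error law unknown. Under smoothness and positivity conditions extending to the time origin, we obtain $\sqrt n$-consistent, asymptotically Gaussian estimators of average quantile effects, of $\Lambda$, and of a transformation parameter.

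**Keywords and phrases:** Competing risks, copula, dependent censoring, identification, least squares, transformation model.

## 1. Introduction

A transformation model describes the effect of a covariate $X\in\mathbb R^d$ on a response $T$ as a shift on a suitable scale:
$$\Lambda(T)=m(X)+\varepsilon, \tag{1}$$
where $\Lambda$ is increasing and $\varepsilon$ is independent of $X$. It contains the proportional hazards, proportional odds and accelerated failure time models. Write $F(y,x)=P(T\le y\mid X=x)$. A prime will denote a derivative in time, and $\nabla$ a gradient in $x$. The estimators of $\Lambda$ due to Horowitz (1996), Chiappori et al. (2015) and Colling and Van Keilegom (2019) all rest on the ratio
$$\delta(y,x)=-\nabla F(y,x)/F'(y,x), \tag{2}$$
which equals $\nabla m(x)/\Lambda'(y)$ under (1). Colling and Van Keilegom (2020) fit a family $\{\Lambda_\theta\}$ to such an estimator by least squares. The ratio is also meaningful without (1): it is the gradient of the conditional quantile of $T$ that equals $y$ at $x$. We call it the *quantile effect*.

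These methods need $T$ to be observed. With durations, one usually observes only $Y=\min(T,C)$ and $\Delta=1_{\{T\le C\}}$, and the censoring time $C$ may depend on $T$. Then $F$ is not identified without further assumptions (Tsiatis, 1975). The literature offers three responses.

The first is to model both times. Heckman and Honoré (1989) and Abbring and van den Berg (2003) do so and use limits at the time origin. Lee (2006) assumes two transformation models with linear indices, and Lee and Lewbel (2013) assume two accelerated failure time models with nonparametric regression functions.

The second is to model the dependence. The copula is known in Zheng and Klein (1995), and parametric in Lo and Wilke (2022), Czado and Van Keilegom (2023) and Deresa and Van Keilegom (2024). Closest to our work is Tedesco (2026), who identifies an unknown Archimedean copula and both margins from one covariate that affects only the censoring. He uses the overall survival probability as a regressor, and this quantity plays a central role below too.

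The third is to ask for less. With a copula that is constant in the covariates, Bond and Shaw (2006) bound the map between the quantiles of two groups, and Lo and Wilke (2017) identify signs of covariate effects. Shih et al. (2026) study robustness properties of single-index models under unspecified dependent censoring. Willems et al. (2025) bound regression coefficients without any assumption on the censoring.

In this paper, we model neither the censoring distribution nor the form of the copula. Writing $G(y,x)=P(C\le y\mid X=x)$, we assume that
$$P(T>t,\,C>c\mid X=x)=S\big(F(t,x),G(c,x)\big), \tag{3}$$
where $S(u,v)=P(U>u,V>v)$ is the survival function of an unknown smooth copula that does not depend on $x$. Although $F$ remains unidentified in general, we prove that the ratio (2) is identified once some direction in the covariate space moves $G$ but not $F$. No regression model is needed when this direction is known. Under (1), with $d\ge3$ and a rank condition, the data reveal it, so no instrument is needed. For a binary treatment, we determine exactly when the map bounded by Bond and Shaw is point identified. Under stronger regularity conditions, we then carry the least squares method of Colling and Van Keilegom (2020) over to (3) at the rate $\sqrt n$.

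Section 2 explains the idea. Section 3 gives the identification results and the estimators, and Section 4 their asymptotic theory. Section 5 contains examples and Section 6 concludes. The assumptions and proofs are in Appendix A.

## 2. Main idea of the new approach

The data determine $\varphi(y,x)=P(Y>y\mid X=x)$ and the conditional sub-densities $p$ and $q$ of $Y$ on $\{\Delta=1\}$ and $\{\Delta=0\}$. By (3) and Tsiatis (1975),
$$\varphi=S(F,G),\qquad p=-S_u(F,G)F',\qquad q=-S_v(F,G)G'. \tag{4}$$
Let $\pi=p+q$. As in Lee (2006) and Lee and Lewbel (2013), we split the observable gradient of $\varphi$ into two unobservable parts:
$$\nabla\varphi=R+S_v\nabla G,\qquad R=S_u\nabla F=p\,\delta .$$
We want to recover $R$. Put
$$\kappa(y,x)=\frac{S_{uv}}{S_uS_v}\big(F(y,x),G(y,x)\big),$$
so that $\kappa\varphi$ is the cross-ratio of Oakes (1989) on the diagonal $t=c=y$. Our starting point is the linear differential equation
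$$R'+\kappa\pi R=\kappa p\,\nabla\varphi-\nabla p,\qquad R(0+,x)=0. \tag{5}$$

The copula enters (5) only through the scalar function $\kappa$, which is common to all $d$ components. In a direction that does not move $F$, the component of $R$ vanishes, and (5) can be solved for $\kappa$. Once $\kappa$ is known, (5) can be solved for $R$ in every other direction. Only an arbitrarily small neighbourhood of $x$ is used, and censoring need not become negligible for any value of the covariate.

## 3. Identification and definition of the estimators

Two triples $(F,G,S)$ are *equivalent* if they give the same law of $(Y,\Delta,X)$. A quantity is *identified* if it is common to all equivalent triples that satisfy the stated regularity assumptions and the stated restriction on $F$. The covariate takes its values in a set $\mathcal X$.

### 3.1. Continuous covariates

For vectors $a,b$, let $a\wedge b=ab^t-ba^t$. Define
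$$W(y,x)=\nabla p(y,x)\wedge\nabla\varphi(y,x),\qquad N_k=\tbinom d2-\tbinom{d-k}2,$$
and let $\mathcal V(x)$ be the linear span of $\{\nabla F(y,x):y>0\}$. We need one of the following two conditions at $x$.

**(I1)** A nonzero orthogonal projection matrix $P$ is known such that $P\nabla F(y,x)=0$ for all $y$.

**(I1′)** We have $\dim\mathcal V(x)\le k$ for a known $k$ with $1\le k\le d-2$, and the matrices $W(y,x)$, $y>0$, span a space of dimension $N_k$. In this case $P=P(x)$ denotes the unknown orthogonal projection onto $\mathcal V(x)^\perp$.

We also need the censoring to respond.

**(I2)** We have $P\nabla G(y,x)\ne0$, or equivalently $P\nabla\varphi(y,x)\neq0$, for a dense set of $y$.

Condition (I1) holds if one continuous covariate is an instrument, meaning that it is excluded from $F$. The dimension bound in (I1′) holds if $F$ depends on $x$ through $k$ unknown smooth functions. Model (1) has $k=1$. The span condition concerns only the observable law.

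**Theorem 3.1.** *Assume (A1)–(A3), and let $x$ satisfy (I2) and either (I1) or (I1′). Then $P$, $\kappa(\cdot,x)$ and $\delta(\cdot,x)$ are identified. Wherever $P\nabla\varphi\ne0$,*
$$\kappa=\frac{\nabla\varphi^tP\,\nabla p}{p\,\nabla\varphi^tP\,\nabla\varphi}, \tag{6}$$
*and for all $y>0$,*
$$\delta(y,x)=\frac1{p(y,x)}\int_0^y\big(\kappa p\nabla\varphi-\nabla p\big)(t,x)\,\exp\Big\{-\int_t^y(\kappa\pi)(r,x)\,dr\Big\}\,dt, \tag{7}$$
*where the outer integral may be improper at zero.*

With a single instrument, $\kappa p$ is a ratio of two derivatives in that instrument, like the local instrumental variable ratio of Heckman and Vytlacil (1999).

Let $Q(\cdot,x)$ be the inverse of $F(\cdot,x)$. The map $\Psi_{x_0,x_1}(y)=Q(F(y,x_0),x_1)$ sends each quantile of $T$ at $x_0$ to the same quantile at $x_1$.

**Corollary 3.2.** *Assume (A1)–(A3).*

*(i) If $\mathcal X$ is connected and the conditions of Theorem 3.1 hold on a dense subset, then all the maps $\Psi_{x_0,x_1}$ are identified. Hence any equivalent triple in the model has $\widetilde F=\omega\circ F$, for a single increasing bijection $\omega$ of $(0,1)$.*

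*(ii) If $\sup_xF(y_0,x)<1$ and $\inf_xG(y_0,x)>0$ for some $y_0$, then there is an equivalent triple with $\widetilde F=\omega\circ F\ne F$.*

*(iii) Suppose that (1) holds, with $\Lambda$ and $m$ continuously differentiable, $\Lambda'>0$, $\Lambda(y_1)=0$ and $\Lambda(\tau)=1$ for given $0<y_1<\tau$. If the conditions of Theorem 3.1 hold at one point $x$ with $\partial m(x)/\partial x_1\ne0$, then $\Lambda$ is identified:*
$$\Lambda(y)=\int_{y_1}^y\frac{dt}{\delta_1(t,x)}\Big/\int_{y_1}^{\tau}\frac{dt}{\delta_1(t,x)} .$$
*Moreover, $\nabla m=\Lambda'\delta$ is identified wherever those conditions hold.*

In case (i), outside knowledge of the survival curve at one covariate value therefore determines it at all the others.

### 3.2. A binary treatment

Now let $\mathcal X=\mathcal A_0\cup\mathcal A_1$, where the two sets are disjoint, compact and connected. The restriction on $F$ is that $F(\cdot,x)=F_j$ for all $x\in\mathcal A_j$. This describes two treatment arms, within which $x$ is an instrument. The censoring may differ arbitrarily between arms. The target is $\Psi=F_1^{-1}\circ F_0$.

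The censoring levels available in arm $j$ at the $u$-quantile of $T$ form the compact interval
$$I_j(u)=\{G(F_j^{-1}(u),x):x\in\mathcal A_j\}.$$
Consider a continuously differentiable $\psi:(0,\tau]\to(0,\infty)$ with $\psi(0+)=0$. We call $\psi$ a *matching* if there is a continuous nonincreasing function $\sigma$ such that, for each $y\le\tau$, some $x_0\in\mathcal A_0$ and $x_1\in\mathcal A_1$ satisfy
$$\varphi(y,x_0)=\varphi(\psi(y),x_1)=\sigma(y),\qquad p(y,x_0)=\psi'(y)\,p(\psi(y),x_1). \tag{8}$$
In words, the instrument keeps the two risk sets equally depleted, and the two clocks run so that events accrue at the same rate. This definition involves only the observable law.

**Theorem 3.3.** *Assume (A1)–(A2) in this two-arm design, and fix $\tau>0$. The following are equivalent:*

*(a) $\Psi$ is identified on $(0,\tau]$;*

*(b) $I_0(u)\cap I_1(u)\ne\emptyset$ for all $0<u\le F_0(\tau)$;*

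*(c) a matching exists.*

*When they hold, $\Psi$ is the only matching.*

### 3.3. The estimators

We return to continuous covariates, with density $f_X$, and fix $I=[y_1,\tau]\subset(0,\infty)$. Let
$$g_0=f_X,\qquad g_1=pf_X,\qquad g_2=qf_X,\qquad g_3=y^{-1}(1-\varphi)f_X .$$
Given an iid sample $O_i=(Y_i,\Delta_i,X_i)$, a kernel $K$ and a bandwidth $h$, put $\mathbf K_h(x)=\prod_lh^{-1}K(x_l/h)$ and
$$\widehat g_j(y,x)=n^{-1}\sum_{i=1}^nk_j(y;O_i)\,\mathbf K_h(x-X_i),$$
where
$$k_0=1,\qquad (k_1,k_2)=\frac{(\Delta,\,1-\Delta)}{hy}K\Big(\frac{\log(y/Y)}h\Big),\qquad k_3=\frac{1_{\{Y\le y\}}}y .$$
Set $\widehat p=\widehat g_1/\widehat g_0$, $\widehat\pi=(\widehat g_1+\widehat g_2)/\widehat g_0$ and $\widehat\varphi=1-y\widehat g_3/\widehat g_0$.

Under (I1), take $\widehat P=P$. Under (I1′), let $\widehat W=\nabla\widehat p\wedge\nabla\widehat\varphi$, and let $\widehat\Pi$ project onto the $N_k$ leading eigenvectors of
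$$\widehat M(x)=\int_I\operatorname{vec}\widehat W\,(\operatorname{vec}\widehat W)^t\,dy .$$
Then $\widehat P(x)$ is the projection onto the $d-k$ leading eigenvectors of the quadratic form $z\mapsto\sum_l|(\mathrm{Id}-\widehat\Pi)\operatorname{vec}(z\wedge e_l)|^2$, where $e_1,\dots,e_d$ is the standard basis.

Define $\widehat\kappa$ and $\widehat\delta$ by substitution in (6) and (7), starting the outer integral at $t_n=n^{-1/2}/\log n$. For a weight $w$ and a real function $\Xi$, let
$$\widehat J(y)=\int w(x)\int_{y_1}^y\Xi\big(\widehat\delta(r,x)\big)\,dr\,dx,\qquad y\in I,$$
and define $J$ in the same way from $\delta$. Estimators are set to zero when undefined.

The choice $\Xi(\delta)=\delta_l$ gives an average quantile effect. Under (1), we take $\Xi(\delta)=1/\delta_1$ and $\widehat\Lambda=\widehat J/\widehat J(\tau)$. If the transformation belongs to a family $\{\Lambda_\theta\}$ up to location and scale, we follow the second proposal of Colling and Van Keilegom (2020):
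$$\widehat\gamma=(\widehat c_1,\widehat c_2,\widehat\theta)=\operatorname*{argmin}_{\gamma\in\Gamma}\int_I\big(c_1\widehat\Lambda(y)+c_2-\Lambda_\theta(y)\big)^2dy. \tag{9}$$

## 4. Asymptotic results

### 4.1. Notations and definitions

Let $\eta=(g_j,\nabla g_j)_{j=0}^3$, and let $\widehat\eta$ be its estimator. Put
$$a=\kappa p\nabla\varphi-\nabla p,\qquad b=y\kappa\pi,\qquad \mathcal E(t,y)=\exp\Big\{-\int_t^yb(r)\frac{dr}r\Big\},$$
where $x$ is suppressed. The formulas of Section 3.3, including the one for $P$, express $p$, $a$ and $b$ in terms of $\eta$. Denote their derivatives in a direction $\zeta=(\zeta_j,\nabla\zeta_j)_{j=0}^3$ by $\dot p,\dot a,\dot b$, and let
$$\dot\delta[\zeta](y)=\frac1{p(y)}\Big\{\int_0^y\mathcal E(t,y)\Big(\dot a(t)-\frac{R(t)}t\dot b(t)\Big)dt-\delta(y)\dot p(y)\Big\}. \tag{10}$$
Fubini's theorem and an integration by parts in $x$ give functions $\mu_j$ such that
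$$\int w(x)\int_{y_1}^yD\Xi(\delta)\,\dot\delta[\zeta]\,dr\,dx=\sum_{j=0}^3\iint\mu_j(y;t,x)\,\zeta_j(t,x)\,dt\,dx, \tag{11}$$
with $\mu_j=0$ for $t>\tau$. Finally, define
$$\xi_y(O)=\int_0^\infty\mu_0(y;t,X)\,dt+\Delta\mu_1(y;Y,X)+(1-\Delta)\mu_2(y;Y,X)+\int_Y^\infty\mu_3(y;t,X)\frac{dt}t .$$

### 4.2. Consistency and asymptotic normality

The first theorem does not use model (1). The ball $\mathcal X_0$, which supports $w$, is introduced in (A4).

**Theorem 4.1.** *Assume (A1)–(A6), and let $\Xi$ be twice continuously differentiable near $\delta(I\times\mathcal X_0)$. Then, uniformly in $y\in I$,*
$$\widehat J(y)-J(y)=n^{-1}\sum_{i=1}^n\{\xi_y(O_i)-E\xi_y(O)\}+o_P(n^{-1/2}).$$
*Moreover, $\sqrt n(\widehat J-J)$ converges weakly in $\ell^\infty(I)$ to a centred Gaussian process $\mathbb G$ with covariance $\operatorname{Cov}(\xi_y(O),\xi_{\tilde y}(O))$.*

**Theorem 4.2.** *Assume (A1)–(A7), and take $\Xi(\delta)=1/\delta_1$.*

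*(i) The process $\sqrt n(\widehat\Lambda-\Lambda)$ converges weakly in $\ell^\infty(I)$ to $\mathbb G_\Lambda=\{\mathbb G-\Lambda\,\mathbb G(\tau)\}/J(\tau)$.*

*(ii) Assume also (A8), and let $Z=(\Lambda,\,1,\,-\partial_\theta\Lambda_{\theta_0}^t)^t$. Then $\sqrt n(\widehat\gamma-\gamma_0)$ converges in distribution to the centred normal vector*
$$-c_{1,0}\Big(\int_IZZ^t\,dy\Big)^{-1}\int_IZ\,\mathbb G_\Lambda\,dy .$$

## 5. Examples

**Example 1 (no instrument).** Let $d=3$ and let (1) hold with $\partial m/\partial x_1\ne0$. All three covariates may affect $T$. Let $1-G=\exp(-x_2y-x_3y^2)$ with $x_2,x_3>0$, a form that the statistician does not know. Then (I1′) and (I2) hold for *every* transformation, error law and copula satisfying (A1)–(A3).

To see this, note that $\nabla G$ is parallel to $(0,1,y)$. So $\nabla m$ and the values of $\nabla G$ at two distinct times are linearly independent, which gives (I2). By (5), $a=\alpha(y)\nabla m$ for a continuous scalar $\alpha$, which is not identically zero because $R\ne0$. Hence the matrices $W=-\alpha S_v\,\nabla m\wedge\nabla G$ span $N_1=2$ dimensions.

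Suppose further that $1-F=\exp\{-H_0(y)e^{-m(x)}\}$, where $H_0$ is analytic with positive derivative on $[0,\infty)$, and that $m$ and $f_X>0$ are smooth. Then (A4)–(A5) hold when the survival copula is the independence, Frank or positively dependent Clayton copula. Indeed, $S$ is then smooth at $(0,0)$ with nonzero first derivatives, and $\alpha$ has isolated zeros.

**Example 2 (several indices).** Let $T$ and $C$ be conditionally independent, with cumulative hazards $\sum_{i\le k}x_iy^{n_i}$ and $\sum_{i>k}x_iy^{n_i}$, where $n_i=2^{i-1}$ and $x_i>0$. For $i\le k$ and $j>i$, the entry $W_{ij}$ is a nonzero multiple of $\varphi^2y^{n_i+n_j-1}$. These $N_k$ functions are linearly independent. So (I1′) can hold for every $k\le d-2$.

**Example 3 (condition (I2) cannot be dropped).** For $x\in(0,1)^2$ and $\vartheta>0$, let the left side of (3) be
$$\{x_1e^{\vartheta t}+(1-x_1)e^{\vartheta c}\}^{-1/\vartheta}.$$
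The copula is constant in $x$, condition (I1) holds with instrument $x_2$, and (1) holds with the transformation $\log(e^{\vartheta y}-1)$. Yet $\varphi=e^{-y}$ and $p=x_1e^{-y}$ for every $\vartheta$.

**Example 4 (the span condition cannot be dropped).** For $x\in(0,\infty)^3$ and $\vartheta\ge1$, let the left side of (3) be
$$\exp\{-(x_1+x_2)^{1-1/\vartheta}(x_1t^\vartheta+x_2c^\vartheta)^{1/\vartheta}\}.$$
Then $T$ is exponential with rate $x_1^{1/\vartheta}(x_1+x_2)^{1-1/\vartheta}$. Thus $\dim\mathcal V=1$, (I2) holds, and $\delta$ depends on $\vartheta$. However, $\varphi=e^{-(x_1+x_2)y}$ and $p=x_1\varphi$ do not. Here $W$ spans only one dimension.

## 6. Conclusions

When the copula is constant in the covariates, a direction that moves only the censoring is enough to recover quantile effects, and with them the transformation in (1). What remains unknown is a common relabelling of the probability axis.

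The results have limits. Constancy of the copula is used throughout. The $\sqrt n$ theory requires smoothness that grows with $d$, as for the uncensored kernel estimators, and positivity at the time origin. Theorem 3.1 requires neither. For a binary treatment we have treated identification only. We have not studied efficiency or finite-sample performance.

## Appendix A: Proofs

### A.1. Assumptions

**(A1)** The set $\mathcal X$ has probability one and lies in the support of $X$. For each $x$, $F(\cdot,x)$ and $G(\cdot,x)$ map $(0,\infty)$ onto $(0,1)$ and have positive derivatives. The functions $F,G,F',G'$ are jointly continuous.

**(A2)** Model (3) holds, and $S$ is twice continuously differentiable on $(0,1)^2$ with $S_{uv}>0$.

**(A3)** The set $\mathcal X$ is open, $F$ and $G$ are twice continuously differentiable, and $\nabla F(y,x)\to0$ as $y\downarrow0$ for each $x$.

**(A4)** There are a closed ball $\mathcal X_0$, a larger concentric closed ball $\mathcal X_1\subset\mathcal X$ and an integer $s>d+3$ with the following property. As functions of $(\log y,x)$, the densities $f_X,p,q$ have bounded continuous derivatives of orders $0,\dots,s+1$ for $0<y\le2\tau$ and $x\in\mathcal X_1$.

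**(A5)** On $\mathcal X_0$, either (I1) holds with a constant $P$, or (I1′) holds with the span already attained for $y\in I$. The functions $f_X$, $p$ and $y^{-1}|P\nabla\varphi|$ are bounded away from zero on $(0,\tau]\times\mathcal X_0$.

**(A6)** The kernel $K$ is twice continuously differentiable on $\mathbb R$, supported in $[-1,1]$ and of order $s$. The bandwidth is $h=n^{-\beta}$ with $1/(2s)<\beta<1/(2d+6)$. The weight $w$ is a continuously differentiable probability density on $\mathbb R^d$, supported in $\mathcal X_0$.

**(A7)** Model (1) holds with the smoothness and normalization of Corollary 3.2(iii), and $\partial m/\partial x_1\ne0$ on $\mathcal X_0$.

**(A8)** The set $\Gamma$ is compact. There is exactly one $\gamma_0=(c_{1,0},c_{2,0},\theta_0)\in\Gamma$ with $c_{1,0}\Lambda+c_{2,0}=\Lambda_{\theta_0}$ on $I$, and it is an interior point. The functions $\Lambda_\theta(y)$ and $\partial_\theta\Lambda_\theta(y)$ are jointly continuous, and the components of $Z$ are linearly independent on $I$.

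By (A2), $S_u$ is nonpositive and strictly increasing in $v$. Since the margins are uniform, $-1\le S_u<0$, and the same holds for $S_v$. By (A1), the functions in (4) are continuous, so the observable law determines them everywhere. Under (1), the limit in (A3) holds if the density of $\varepsilon$ tends to zero at $-\infty$.

### A.2. Proofs of the main results

*Proof of Theorem 3.1.* Differentiating $R=S_u\nabla F$ in $y$ and $p=-S_uF'$ in $x$ gives
$$R'=(S_{uu}F'+S_{uv}G')\nabla F+S_u\nabla F',$$
$$\nabla p=-(S_{uu}\nabla F+S_{uv}\nabla G)F'-S_u\nabla F' .$$
We add these equations and use $S_{uv}=\kappa S_uS_v$ and (4):
$$R'+\nabla p=S_{uv}(G'\nabla F-F'\nabla G)=-\kappa qR+\kappa p(\nabla\varphi-R).$$
This is the equation in (5). The initial condition follows from $|R|\le|\nabla F|$ and (A3). For $0<t<y$, it follows that
$$R(y)=\mathcal E(t,y)R(t)+\int_t^y\mathcal E(r,y)\,a(r)\,dr .$$
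Since $\kappa>0$, we have $0<\mathcal E\le1$. Letting $t\downarrow0$ proves (7).

For every $y$ we have $R(y)\in\mathcal V(x)$, and hence $a=R'+\kappa\pi R\in\mathcal V(x)$. So $Pa=0$, that is, $P\nabla p=\kappa p\,P\nabla\varphi$. This proves (6). If $P$ is identified, then so is $\kappa$, by (I2) and continuity, and so is $\delta$, by (7).

It remains to identify $P$ under (I1′). We have $W=-a\wedge\nabla\varphi$, so $PWP=0$. Let $\mathcal W$ be the space of skew-symmetric matrices $A$ with $PAP=0$. Its dimension is $N_j$, where $j=\dim\mathcal V(x)\le k$, and $N_j$ is strictly increasing in this range. The span condition therefore forces $j=k$ and $\mathcal W=\operatorname{span}\{W(y,x):y>0\}$. Thus $\mathcal W$ is identified.

Finally, $z\wedge e_l\in\mathcal W$ for all $l$ if and only if $Pz\wedge Pe_l=0$ for all $l$. As $P$ has rank $d-k\ge2$, this holds if and only if $Pz=0$. Hence $\mathcal W$ determines $\mathcal V(x)$. □

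*Proof of Corollary 3.2.* (i) By continuity, $\delta$ is identified everywhere. Join $x_0$ to $x_1$ by a smooth path $x(r)$ in $\mathcal X$. The function $y(r)=Q(F(y,x_0),x(r))$ solves
$$\frac{dy}{dr}=\delta(y(r),x(r))^t\,\frac{dx}{dr},\qquad y(0)=y.$$
The solution is unique because $\delta$ is continuously differentiable, so $\Psi_{x_0,x_1}$ is identified. For an equivalent triple and a fixed $x_0$, we then have $\widetilde F(y,x)=\widetilde F(\Psi_{x,x_0}(y),x_0)=\omega(F(y,x))$, with $\omega(u)=\widetilde F(Q(u,x_0),x_0)$.

(ii) Let $u_0=\sup_xF(y_0,x)$ and $v_0=\inf_xG(y_0,x)$. No point $(F(y,x),G(y,x))$ lies in $(u_0,1)\times(0,v_0)$. Take a smooth $\chi\not\equiv0$ with compact support in $(u_0,1)$, and a smooth $\nu$ that equals one near $0$ and zero on $[v_0/2,1]$. Put
$$S^\circ(u,v)=S(u,v)+\varrho\chi(u)\nu(v).$$
The density changes only on a compact subset of $(0,1)^2$, so it stays positive for small $\varrho>0$. Thus $S^\circ$ is a joint survival function. Its second margin is uniform, and its first has distribution function $\omega(u)=u-\varrho\chi(u)$. The triple $\widetilde F=\omega\circ F$, $\widetilde G=G$, $\widetilde S(u,v)=S^\circ(\omega^{-1}(u),v)$ satisfies (A1)–(A3) and leaves (4) and $\mathcal V(x)$ unchanged.

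(iii) This follows from Theorem 3.1 and $\delta=\nabla m/\Lambda'$. □

*Proof of Theorem 3.3.* For $0<\sigma<1-u$, define $H$ by $H(u,S(u,v))=-S_u(u,v)$. By (A2), $H$ is continuous, takes values in $(0,1]$ and increases in its second argument. By (4), $p=H(F,\varphi)F'$.

We first show that any matching $\psi$ equals $\Psi$. The comparison is of the kind used by Zheng and Klein (1995) for a known copula. Put $u_0=F_0$ and $u_1=F_1\circ\psi$. Both functions have positive derivatives and vanish at $0+$. By (8),
$$H(u_0,\sigma)\,u_0'=H(u_1,\sigma)\,u_1' . \tag{12}$$
Suppose that $u_i(y^*)>u_j(y^*)$, where $\{i,j\}=\{0,1\}$. Let $y^\circ\in[0,y^*)$ be the last earlier time at which the two functions agree, and let $u^\circ$ be their common value. For $u^\circ<u<u_j(y^*)$ we have $u_i^{-1}(u)<u_j^{-1}(u)$, so $\sigma(u_i^{-1}(u))\ge\sigma(u_j^{-1}(u))$. Therefore
$$\int_{u^\circ}^{u_i(y^*)}H\big(u,\sigma(u_i^{-1}(u))\big)\,du>\int_{u^\circ}^{u_j(y^*)}H\big(u,\sigma(u_j^{-1}(u))\big)\,du .$$
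These are the integrals of the two sides of (12) over $(y^\circ,y^*)$, which is a contradiction. Hence $\psi=\Psi$. Equivalent triples have the same matchings, so (c) implies (a).

Next, assume (b). The function $v(u)=\max\{\min I_0(u),\min I_1(u)\}$ is continuous and nondecreasing, and $v(u)\in I_0(u)\cap I_1(u)$. Put $\sigma(y)=S(F_0(y),v(F_0(y)))$. Since $F_1'(\Psi)\Psi'=F_0'$, the map $\Psi$ satisfies (8). This gives (c).

Finally, suppose that $I_0(u^*)\cap I_1(u^*)=\emptyset$ for some $u^*\le F_0(\tau)$. Choose a smooth $\nu$, compactly supported in $(0,1)$, that equals $j$ near $I_j(u^*)$ for $j=0,1$. By continuity and compactness, $\nu$ equals $j$ near $I_j(u)$ for all $u$ in an open interval $\mathcal U\ni u^*$. Choose a smooth $\chi$ with compact support in $\mathcal U$ and $\chi(u^*)\ne0$. For small $\varrho>0$, the map $\omega(u)=u+\varrho\chi(u)$ is a diffeomorphism that preserves $\mathcal U$. Put
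$$\widetilde S(u,v)=S\big(u+\varrho\chi(u)\nu(v),\,v\big),\qquad\widetilde F_0=F_0,\qquad\widetilde F_1=\omega^{-1}\circ F_1,\qquad\widetilde G=G .$$
The difference $\widetilde S-S$ has fixed compact support in $(0,1)^2$, and it tends to zero with its first two derivatives as $\varrho\to0$. So $\widetilde S$ satisfies (A2) for small $\varrho$.

Near every point $(\widetilde F_0,G)$ of arm 0, we have $\widetilde S=S$. Near every point $(\widetilde F_1,G)$ of arm 1, we have $\widetilde S(u,v)=S(\omega(u),v)$. Hence (4) is unchanged. But $\widetilde\Psi=F_1^{-1}\circ\omega\circ F_0$ differs from $\Psi$ at $F_0^{-1}(u^*)$. Thus (a) implies (b). □

The asymptotic results need a bound that tracks the scarcity of data near the origin. Below, $c$ is a positive constant whose value may change. Let $r_n=\{\log n/(nh^{d+3})\}^{1/2}$. By (A6), $r_n=O(n^{-1/4-c})$ and $h^s=o(n^{-1/2})$.

**Proposition A.1.** *Assume (A4) and (A6). Uniformly in $t_n\le y\le\tau$ and $x\in\mathcal X_0$,*
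$$|E\widehat\eta-\eta|=O(h^s)\qquad\text{and}\qquad y^{1/2}|\widehat\eta-\eta|=O_P(r_n).$$

*Proof.* For $j=1,2$, a change of variables gives
$$E\widehat g_j(y,x)=\iint e^{-hr}g_j(ye^{-hr},x-hz)K(r)\mathbf K_1(z)\,dr\,dz .$$
For $j=0,3$, the expectation is the convolution of $g_j$ with $\mathbf K_h$ in $x$. The function $g_3=y^{-1}\int_0^y(g_1+g_2)$ has bounded $x$-derivatives up to order $s+1$. The same formulas hold for the gradients, and Taylor's theorem gives the first claim.

Each summand of $\widehat\eta$ is bounded by $c/(yh^{d+2})$ and has variance at most $c/(yh^{d+3})$. Also, $nt_nh^{d+1}/\log n\to\infty$. Bernstein's inequality therefore gives the second claim on any grid of polynomial size. Apart from the indicator in $k_3$, the summands have Lipschitz constants that are polynomial in $n$, and so does $\eta$. For a fine enough grid, with probability tending to one, no time cell contains two observations with $X_i\in\mathcal X_1$. The indicator then adds at most $c/(nyh^{d+1})=o(r_ny^{-1/2})$ between grid points. □

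*Proof of Theorem 4.1.* All bounds are uniform in $x\in\mathcal X_0$ and $y\in I$. Put $\zeta(t,x)=(\widehat\eta-\eta)(t,x)1_{\{t\ge t_n\}}$.

*Step 1: the coefficients.* Under (I1′), the population version $M(x)$ of $\widehat M(x)$ has rank $N_k$. By the proof of Theorem 3.1, the associated quadratic form has kernel $\mathcal V(x)$. Both spectral gaps are uniform on the compact set $\mathcal X_0$. Hence $\widehat P$ is a smooth function of $\widehat M$ near $M(\mathcal X_0)$, and $\widehat P-P=\dot P+O_P(r_n^2)$. Here $\dot P(x)$ is an integral over $I$ of a linear function of $\zeta(\cdot,x)$, whose coefficients and their $x$-gradients are bounded. Under (I1), $\dot P=0$.

With $z=\nabla\varphi/t=-\nabla(g_3/g_0)$, formula (6) reads $t\kappa=z^tP\nabla p/(p\,z^tPz)$. So $a$ and $b$ are rational functions of $(\eta,P)$, and by (A5) their denominators are bounded away from zero. By (A4), $a$, $b$ and their $x$-gradients are bounded. Since $\sup|\zeta|=O_P(r_nt_n^{-1/2})=o_P(1)$, Taylor's theorem gives, uniformly in $t_n\le t\le\tau$,
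$$|\dot a|+|\dot b|=O_P(r_nt^{-1/2}),\qquad|\widehat a-a-\dot a|+|\widehat b-b-\dot b|=O_P(r_n^2/t).$$

*Step 2: the singular integral.* By Step 1, $\int_t^y(\widehat b-b)\,dr/r=O_P(r_nt^{-1/2})=o_P(1)$. Expanding the exponential and using $\mathcal E\le1$, we obtain
$$\widehat a(t)\widehat{\mathcal E}(t,y)=\mathcal E(t,y)\Big\{a(t)+\dot a(t)-a(t)\int_t^y\dot b(r)\frac{dr}r\Big\}+O_P(r_n^2/t).$$
Integrate over $[t_n,y]$ and reverse the order of integration in the last term, using
$$\int_{t_n}^r a(t)\mathcal E(t,y)\,dt=\mathcal E(r,y)R(r)+O(t_n).$$
On $(0,t_n)$, the terms $\dot a$ and $\dot b$ involve only $\dot P$ and are $O_P(r_n)$. With $\widehat R=\widehat p\,\widehat\delta$, this gives
$$\widehat R(y)-R(y)=\int_0^y\mathcal E(t,y)\Big(\dot a(t)-\frac{R(t)}t\dot b(t)\Big)dt+O_P\big(t_n+r_nt_n^{1/2}+r_n^2\log n\big).$$
The remainder is $o_P(n^{-1/2})$. The integral is $O_P(r_n)$, because $|R(t)|\le ct$. Expanding the ratio $\widehat R/\widehat p$ and then $\Xi$, we find that $\widehat J(y)-J(y)$ equals (11) up to $o_P(n^{-1/2})$.

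*Step 3: the linear term.* Let $\ell(t)=1+\max\{0,\log(\tau/t)\}$. We have $|\nabla\mathcal E(t,y)|\le c\log(y/t)$. It follows from (7) that the $x$-gradient of $R(t)/t$ is bounded. So the coefficients of $\zeta$ in (10), and their $x$-gradients, are bounded by $c\ell(t)$. Since $w$ vanishes on the boundary of $\mathcal X_0$, the integration by parts in (11) produces no boundary term, and
$$\mu_j(y;t,x)=1_{\{y_1\le t\le y\}}\,\mu_{j1}(t,x)+\int_{y_1}^y\mu_{j2}(r;t,x)\,dr,\qquad|\mu_{j1}|+|\mu_{j2}|\le c\,\ell(t)1_{\{x\in\mathcal X_0\}} . \tag{13}$$
Define
$$\xi_{n,y}(O)=\sum_{j=0}^3\iint_{t\ge t_n}\mu_j(y;t,x)\,k_j(t;O)\,\mathbf K_h(x-X)\,dt\,dx .$$
By the bias bound in Proposition A.1, (11) equals $n^{-1}\sum_i\{\xi_{n,y}(O_i)-E\xi_{n,y}(O)\}+O(h^s)$.

*Step 4: weak convergence.* By (13), for large $n$ both $\xi_{n,y}$ and $\xi_y$ have the envelope $c\,\ell(Y)^21_{\{X\in\mathcal X_1\}}$. It has finite moments of all orders by (A4). For fixed $y$, the Lebesgue differentiation theorem in the variables $(\log t,x)$ gives $\xi_{n,y}\to\xi_y$ almost surely, and hence in $L_2$.

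For $y\le\tilde y$, (13) also gives $|\xi_{n,\tilde y}-\xi_{n,y}|\le B_{n,\tilde y}-B_{n,y}$, where
$$B_{n,y}=c\,1_{\{X\in\mathcal X_1\}}\Big\{y\,\ell(Y)^2+\int_{y_1}^y\frac1{ht}\Big|K\Big(\frac{\log(t/Y)}h\Big)\Big|\,dt\Big\}.$$
The integral is bounded, and its increment on $\{X\in\mathcal X_1\}$ has expectation at most $c(\tilde y-y)$. Thus $E(B_{n,\tilde y}-B_{n,y})^2\le c(\tilde y-y)$. The same holds for $\xi_y$, with the integral replaced by $1_{\{y_1\le Y\le y\}}$.

A grid of mesh $\epsilon^2$ in $I$ now shows that the classes $\{\xi_y\}$ and $\{\xi_{n,y}-\xi_y\}$ have $L_2$-bracketing numbers $O(\epsilon^{-2})$, uniformly in $n$. The first class is Donsker by Theorem 19.5 of van der Vaart (1998). Theorem 19.28 of that book gives weak convergence for classes that change with $n$, provided that they have a Lindeberg envelope, $L_2$-equicontinuous increments, bracketing integrals that vanish uniformly at zero, and convergent covariances. We have verified these conditions for the second class, with limiting covariance zero. Its empirical process is therefore $o_P(1)$ uniformly in $y$, and both claims follow. □

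*Proof of Theorem 4.2.* By (A7), $\delta_1$ is bounded away from zero on $I\times\mathcal X_0$, and $J=\Lambda\int w/(\partial m/\partial x_1)\,dx$. The last integral is nonzero, since $\partial m/\partial x_1$ has constant sign on the ball $\mathcal X_0$. Part (i) follows from Theorem 4.1 and the delta method.

By (i), the criterion in (9) converges in probability, uniformly on $\Gamma$, to a continuous function whose only zero is $\gamma_0$. So $\widehat\gamma$ is consistent, and with probability tending to one it satisfies the first-order condition. By the mean value theorem, this condition reads
$$\int_I\{Z+o_P(1)\}\Big[\widehat c_1(\widehat\Lambda-\Lambda)+\{Z+o_P(1)\}^t(\widehat\gamma-\gamma_0)\Big]dy=0,$$
with remainders that are uniform on $I$. The matrix $\int_IZZ^t\,dy$ is invertible by (A8). Solving for $\widehat\gamma-\gamma_0$ and applying (i) proves (ii). □
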